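\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}{Informal Theorem}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bset}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\alg}[1]{\mathsf{#1}}
\newenvironment{construction}
 {\par\medskip\noindent\dotfill\par\small\noindent\ignorespaces}
 {\par\noindent\dotfill\par\medskip}

\title{Deletion-Compliance Faster than Rebuilding,\\ from Obfuscation and Lattice Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data collector is \emph{deletion-compliant} (Garg, Goldwasser and Vasudevan, 2020) if, once a user has deleted her data, its entire memory looks as though the data had never arrived. Fast dynamic algorithms often fail this test. Their answers do not depend on deleted records, but their buffers and auxiliary structures do. The general remedy is to rebuild from the surviving records after every deletion.

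We show that, for the computational form of the definition, one can do better. Take any deterministic dynamic algorithm whose answers are determined by the current set of $n$ records, with worst-case time $t$ per operation and rebuilding time $B=O(nt)$. Assume subexponentially secure indistinguishability obfuscation and Ring-LWE, and homomorphic encryption for RAM programs. We obtain a compliant collector with expected time $B^{1-\alpha}+tB^{c\alpha}$ per request, for any small $\alpha>0$ and a constant $c$ independent of $\alpha$. So every polynomial speed-up over rebuilding survives, with a smaller exponent.

In the ideal obfuscation model, under Ring-LWE, the time drops to $tB^{\eps}$ for any $\eps>0$. These bounds omit a fixed polynomial in the security parameter. In contrast, in a model where the algorithm is available only as a black box, a compliant collector needs $\Omega(n/\log n)$ calls to it per request.
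\end{abstract}

\section{Introduction}

A service that holds data about people seldom holds only that data. To answer questions quickly, it also keeps indexes, intermediate results, and queues of changes that it has not yet applied. When a user exercises her right to be forgotten, removing her record from the main table is the easy part. The rest of the memory was shaped by that record, and may go on revealing it.

Garg, Goldwasser and Vasudevan~\cite{GGV20} formalized what ought to happen. Their notion of deletion-compliance compares an execution in which a user submits data and later deletes it with one in which she never appears. The final memory of the collector, together with everything the other parties saw, must be indistinguishable in the two. They assembled collectors from components that already forget, such as history-independent dictionaries and learning algorithms with an exact deletion procedure. They also defined a version with computationally bounded distinguishers, which their constructions did not need.

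\paragraph{Correct Answers Are Not Enough.} Dynamic algorithms owe much of their speed to depending on the past. A connectivity algorithm keeps whichever spanning forest the earlier updates left it with. An algebraic algorithm keeps an old solution and a list of corrections, so that it can apply many corrections at once. Such an algorithm gives exactly the answers it would have given had a deleted record never existed, while its memory may contain the record verbatim. To make it compliant, one either designs a new algorithm for the problem or rebuilds after every deletion. This leads to the question:
\begin{center}
\emph{If the answers of a system can forget a record quickly, can its memory do so too?}
\end{center}

\paragraph{The collector has no secrets.} Encrypting the memory does not help by itself, since the distinguisher also receives the keys. It can do whatever the collector could do next. It can also copy the memory, try many different continuations, and watch which cells each of them touches.

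\paragraph{Our Contributions.} We give a positive answer for computational deletion-compliance. Consider a deterministic algorithm whose answers depend only on the current set of $n$ records. Let $t$ be its worst-case time per operation, and $B=O(nt)$ the time to rebuild its memory. The following bounds omit a polynomial in the security parameter that does not depend on $n$.

\begin{informal}[Theorem~\ref{thm:plain}]
Assume subexponentially secure indistinguishability obfuscation (iO), subexponentially secure Ring-LWE, and homomorphic encryption for RAM programs. If $t\le B^{1-\delta}$ for a constant $\delta>0$, then a computationally deletion-compliant collector gives the same answers in expected time $B^{1-\Omega(\delta)}$ per request.
\end{informal}

\begin{informal}[Theorem~\ref{thm:ideal}]
In the ideal obfuscation model, under Ring-LWE, the expected time can be made $tB^\eps$ for any constant $\eps>0$. The same overhead makes every deterministic data structure with $B$ words of memory and worst-case time $t\le B$ computationally history-independent.
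\end{informal}

\begin{informal}[Theorem~\ref{thm:bb}]
Suppose the algorithm is given as a black box whose instances can be copied for free but reveal their histories to the distinguisher. Then a deletion-compliant collector needs $\Omega(n/\log n)$ calls to it per request, amortized.
\end{informal}

The first two theorems require no understanding of what the algorithm's memory retains. It is enough that its answers are correct. For example, they apply to the deterministic connectivity algorithm of~\cite{CGLNPS20}, which has $t=n^{o(1)}$. To our knowledge, no earlier transformation beats rebuilding for all such algorithms, under any assumption. The third theorem helps explain why: rearranging calls to the algorithm, through checkpoints, replays or dummy operations, saves at most a logarithmic factor.

These are feasibility results. The saving in the first theorem is a small power of $B$, and we obtain overhead $B^\eps$ only in the idealized model.

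\subsection{Our Techniques}

\paragraph{Short-lived evaluators.} Our collector keeps the surviving records in the clear, in a history-independent dictionary. Every $k$ operations it rebuilds the algorithm's memory from them and encloses that memory in an \emph{evaluator}. The evaluator can process the next $k$ operations, whatever they are. Its state must at all times hide both the memory it started from and the operations it has processed, except as they affect future answers.

\paragraph{Freezing the past.} The evaluator runs the algorithm under homomorphic encryption. An obfuscated circuit checks this computation and decrypts the answer. Operations are masked by one-time pads, and the circuit demands a secret label for each of their bits. After an operation, the collector erases the pad, the labels it did not use, and a label that unlocks that operation's answer. The past can then be neither read nor changed.

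\paragraph{Two levels of security.} There are exponentially many continuations of length $k$, and our proof visits them one at a time. Some of the cryptography therefore needs a security parameter polynomially larger than $k$. Encoding the memory at that level would cost $B\cdot\poly(k)$, which is worse than rebuilding $k$ times in the clear. The main point of the construction is to avoid this product. We encrypt the memory with the ordinary security parameter, and the proof uses this encryption only twice. The only strong primitive that touches all of the memory is a hash tree whose cost per bit is polylogarithmic in its security parameter.

\paragraph{Long-lived evaluators.} With ideal obfuscation, the proof has to consider only the continuations that the distinguisher tries. The evaluator can then run indefinitely with a small security parameter.

\subsection{Related Work}

History independence was introduced by Micciancio~\cite{Mic97} and Naor and Teague~\cite{NT01}. It has mostly been obtained one problem at a time, for instance for hashing~\cite{BG07} and load balancing~\cite{BKSS26}. Buchbinder and Petrank~\cite{BP03} proved comparison-based lower bounds for its strong form. The closest general method is that of Acar et al.~\cite{ABHVW04}, which is efficient for static algorithms whose execution changes little when the input changes. Variants of deletion-compliance~\cite{GL22,CSSV23} also take history-independent structures as a building block. The gap between forgetting in the outputs and forgetting in the state appears in machine unlearning as well~\cite{NRS21,KKMNS26}.

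Goldwasser and Rothblum~\cite{GR07} explained how obfuscation can stand in for a canonical representation. Gupte et al.~\cite{GLQRRZ26} define iO for stateful quantum programs and derive it from ideal obfuscation. Incremental and patchable obfuscation~\cite{GP17,AJS17} allow fast updates, but by a party that keeps a secret.

Our main tools are the doubly efficient private information retrieval (DEPIR) and the homomorphic encryption for RAM programs of Lin, Mook and Wichs~\cite{LMW23}. Dong et al.~\cite{DHMW24} use DEPIR to obfuscate RAM programs with large databases. We need in addition that the program update itself and erase its past, at a setup cost well below $Bk$. Our ideal-model evaluator follows the approach of Hamlin et al.~\cite{HHWW19}, who combined an obfuscated processor with a memory that stays oblivious under rewinding.

The plain-model proof uses two-key switching~\cite{NY90,GGHRSW13}, punctured programs~\cite{SW14}, and hash trees that bind one hidden position~\cite{HW15,KLW15}. It schedules its hybrids by reversible pebbling~\cite{Ben89}, as in~\cite{GS18}. Resizing at random sizes is familiar from history-independent arrays~\cite{HHMPR05}.

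\section{Our Framework and Definitions}

Throughout, $\lambda$ is the security parameter and distinguishers are non-uniform. We write $\approx$ for computational indistinguishability. Time is measured on a RAM with $\lambda$-bit words. In running times, $\poly(\lambda)$ is a polynomial that does not depend on the number of records. Sizes are below $2^\lambda$, so it absorbs logarithmic factors.

\paragraph{The Model of Execution.} We recall the model of~\cite{GGV20}. A collector $\X$ serves a protocol $\pi$ and a deletion protocol $\pi_D$. The transcript of each session of $\pi$ determines a token with which to request its deletion. An environment $\Z$ interacts with $\X$ arbitrarily. A deletion-requester $\Y$ follows the protocols, and by the end has asked to delete all of its own sessions and no others. It may receive messages from $\Z$, but sends none back. This is the \emph{real} execution. In the \emph{ideal} execution, $\Y$ does nothing. The state of $\X$ is its working memory, which does not include coins that it has discarded.

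\begin{definition}[\cite{GGV20}]
$(\X,\pi,\pi_D)$ is \emph{computationally deletion-compliant} if, for all probabilistic polynomial-time $\Z$ and $\Y$, the pair consisting of the final state of $\X$ and the view of $\Z$ is computationally indistinguishable in the real and ideal executions.
\end{definition}

\paragraph{Dynamic Algorithms.} A \emph{machine} $\Pi$ is a deterministic RAM program with a memory of $B$ words. Given an $\ell$-bit operation, where $\ell=\poly(\lambda)$, it runs for at most $t\le B$ steps, modifies its memory, and returns an $\ell$-bit answer. One operation, $\alg{nop}$, does nothing. Two memories are \emph{equivalent} if every sequence of operations gets the same answers from both.

\begin{definition}\label{def:dyn}
Let $f(X,q)$ be a function of a set $X$ of records and a query $q$. A \emph{dynamic algorithm} for $f$ provides, uniformly for each capacity $C$, a machine with parameters $B=B(C)$ and $t=t(C)$, and a deterministic procedure $\alg{Build}(C,X)$ that creates a memory in $B$ steps when $|X|\le C$. Started from this memory, the machine supports insertions, deletions and queries. It answers a query $q$ by the value of $f$ on the current set and $q$, and every other operation by a fixed symbol. It ignores malformed operations, insertions of present records or into a full set, and deletions of absent records.

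The functions $B$ and $t$ are efficiently computable, non-decreasing, and polynomially bounded in $C$ and $\lambda$, and they satisfy $C\le B\le Ct$.
\end{definition}

The rules about ignored operations can be enforced with a search tree. They ensure that two reachable memories that represent the same set at the same capacity are equivalent. The bound $B\le Ct$ says that building is no slower than inserting $C$ records one by one.

\paragraph{The Data Collector.} In $\pi$, a client may submit a value $v$. The collector draws $key\gets\bset^\lambda$, adds the record $(key,v)$ to its set $X$ unless the key is in use, and returns $key$ as the token. A client may instead submit a query $q$. The collector then hands $f(X,q)$ to its owner, who is outside the execution, and returns the token $\bot$. In $\pi_D$, the client sends a key, and the collector removes the record with that key, if any. We call this a \emph{collector for $f$}.

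\paragraph{Evaluators.} The cryptographic part of our constructions is captured by the following notion.

\begin{definition}\label{def:eval}
An \emph{evaluator with lifetime $k$} for a machine $\Pi$ consists of two algorithms. $\alg{Start}(M)$ takes a memory and creates a state. $\alg{Run}(op)$ modifies the state and returns an answer. For any sequence of at most $k$ operations, the answers are always those of $\Pi$ started from $M$.

The evaluator is \emph{forgetful} if the following holds whenever $B$ and $i\le k$ are polynomially bounded. Suppose $op_1,\dots,op_i$ applied to $M$ and $op'_1,\dots,op'_i$ applied to $M'$ lead to equivalent memories. Then the two resulting states of the evaluator are computationally indistinguishable.

It has \emph{costs} $(T_0,T_1)$ if $T_0\ge B$ bounds the time of $\alg{Start}$ and the size of the state, and $T_1$ bounds the expected time of each $\alg{Run}$ in any fixed sequence.
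\end{definition}

\subsection{Assumptions}

A primitive with security parameter $\kappa$ is \emph{subexponentially secure} if, for some constant $0<\beta\le1$, every polynomial-size distinguisher has advantage at most $2^{-\kappa^\beta}$ for all large $\kappa$. We take one $\beta$ that works for all such primitives below.

\begin{description}
\item[(A1) Obfuscation.] There is a subexponentially secure iO for circuits (see~\cite{JLS21}). That is, a polynomial-time compiler preserves functionality exactly, and its outputs on equivalent circuits of equal size are indistinguishable.

\item[(A2) Ring-LWE~\cite{LPR10}.] For $d$ a power of two, there are a modulus $Q=d^{O(1)}$ and an efficiently samplable error distribution on $\mathcal R=\mathbb Z_Q[x]/(x^d+1)$, with coefficients at most $Q/(8d^2)$ in absolute value, such that the following holds. For uniform $s,a_1,\dots,a_d\in\mathcal R$ and independent errors $e_j$, the pairs $(a_j,a_js+e_j)$ are subexponentially indistinguishable from uniform, with security parameter $d$.

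\item[(A3) Homomorphic encryption for RAM programs.] For every constant $\gamma>0$ there is a semantically secure public-key scheme with the following properties. Key generation and encryption of $x$ take time $|x|^{1+\gamma}\poly(\lambda)$. Given random access to the ciphertext, a plaintext $w$, and a fixed RAM program $P$ with worst-case time $T$, one can compute an encryption of $P(x,w)$ in time $(T+|w|)^{1+\gamma}\poly(\lambda)$. For $\ell$-bit outputs, the secret key, the result and the decryption circuit have size $\poly(\lambda)$. Correctness is perfect, so evaluation may be taken to be deterministic.

\item[(A4) DEPIR and hashing.] Collision-resistant hash functions exist. Also, for every constant $\gamma>0$, an $N$-bit database can be encoded deterministically in time $N^{1+\gamma}\poly(\lambda)$ so that the following holds. A client sends a query for a position, a deterministic server with random access to the encoding replies, and the client always recovers that bit. Both run in time $\poly(\lambda)$, and queries for any two positions are computationally indistinguishable.
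\end{description}

Assumption (A2) gives subexponentially secure one-way functions, and hence a length-doubling pseudorandom generator $g$ and a puncturable pseudorandom function $F$ with such security. A key punctured at a point evaluates $F$ everywhere else, and leaves the value at that point pseudorandom~\cite{SW14}. Assumptions (A3) and (A4) need only polynomial security. Lin, Mook and Wichs~\cite{LMW23} construct the DEPIR of (A4) from Ring-LWE with a superpolynomial modulus, and the scheme of (A3) under an additional circular-security assumption. Collision-resistant hashing also follows from Ring-LWE.

In the \emph{ideal obfuscation model}, an oracle accepts a circuit and returns a random $\lambda$-bit handle. Anyone who has the handle, including the distinguisher, can ask the oracle to evaluate the circuit, at a cost equal to its size. See~\cite{JLLW23} for a realization from functional encryption and an idealized hash function.

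\subsection{Discussion}

\paragraph{Publishing Answers.} The definition of~\cite{GGV20} does not let $\Z$ see answers that depend on the data of $\Y$, which is why our answers go to the owner. Our guarantee about the memory (Claim~\ref{clm:sim}) holds whoever sees them.

\paragraph{Why Obfuscation.} Polynomial-time forgetful evaluators for all machines imply iO. Let the memory describe a circuit, let an operation be an input to it, and take $i=0$. A statistical version of Definition~\ref{def:eval} would likewise give statistically secure iO, which collapses the polynomial hierarchy~\cite{GR07}.

\paragraph{What Is Not Covered.} As in~\cite{GGV20}, the distinguisher sees one snapshot, taken between requests, and does not see running times. We need worst-case bounds on the algorithm, because its operations are padded to a common length. We also need its answers to be determined by the current records. This excludes approximation algorithms whose errors depend on the past.

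\subsection{From Evaluators to Deletion-Compliance}\label{sec:wrap}

Suppose we have an evaluator with finite lifetime $k(C)$ for each capacity $C$. Two quantities could still betray a deleted record: the size of the evaluator, and the number of operations since it was started. We randomize both.

For $0\le j\le\lambda$, let $\theta_j$ be uniform in $\{2^j,\dots,2^{j+1}-1\}$. Let $\alg{cap}(n)=2^{j+1}$ for the least $j$ with $n<\theta_j$. Then $n<\alg{cap}(n)\le4n+2$. Further, $\alg{cap}(n)\ne\alg{cap}(n+1)$ only if $n+1$ is one of the thresholds, which has probability at most $2/(n+1)$.

\begin{construction}
The collector stores the thresholds, the set $X$, a capacity $C$, a phase $i$ and an evaluator. The set is kept in a history-independent dictionary~\cite{NT01}, whose memory has a distribution that depends only on $X$ and whose operations take expected time $\poly(\lambda)$. These components occupy fixed interleaved addresses, and scratch space is zeroed after each request.

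$\alg{Restart}(j)$ erases the evaluator, calls $\alg{Start}(\alg{Build}(C,X))$ with $X$ in sorted order, calls $\alg{Run}(\alg{nop})$ $j$ times, and sets $i=j$.
\begin{itemize}
\item Initially $X=\emptyset$ and $C=\alg{cap}(0)$. The collector calls $\alg{Restart}(j)$ for a uniform $j\in\{0,\dots,k(C)-1\}$.
\item On a request, it updates the dictionary, passes the corresponding operation (possibly $\alg{nop}$) to $\alg{Run}$, and increments $i$.
\item If now $\alg{cap}(|X|)\ne C$, it updates $C$ and calls $\alg{Restart}(j)$ for a fresh uniform $j<k(C)$. Otherwise, if $i=k(C)$, it calls $\alg{Restart}(0)$.
\end{itemize}
\end{construction}

\begin{theorem}\label{thm:wrap}
Given a dynamic algorithm for $f$ and forgetful evaluators for its machines, the above is a computationally deletion-compliant collector for $f$. A request that arrives when $n$ records are stored takes expected time
\[
\poly(\lambda)\cdot\max_{C\le8(n+1)}\left(T_1+\frac{T_0}{k}+\frac{T_0+kT_1}{C}\right),
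\]
where $k,T_0,T_1$ are the lifetime and costs at capacity $C$. This also holds in the ideal obfuscation model.
\end{theorem}

\begin{proof}
The set is never full and the lifetime is never exceeded, so all answers are correct. In particular, what the collector sends depends on none of its coins other than the keys it issues. Fixing these keys and the coins of the other parties therefore fixes the sequence of operations, independently of the collector's remaining coins.

Fix such a sequence and the thresholds. At every point the phase is uniform, since it was uniform at the last change of capacity (or at initialization) and has advanced by a fixed amount modulo $k$. Hence a request calls $\alg{Restart}(0)$ at the end of a lifetime with probability at most $1/k$. Over the thresholds, it changes the capacity with probability at most $4/(n+1)$. The capacities involved are at most $8(n+1)$. This gives the time bound.

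Let $\alg{Sim}(X)$ sample the thresholds and a dictionary holding $X$, set $C=\alg{cap}(|X|)$, and call $\alg{Restart}(j)$ for a uniform $j<k(C)$.

\begin{claim}\label{clm:sim}
After any fixed sequence of polynomially many operations with final set $X$, the collector's state is computationally indistinguishable from $\alg{Sim}(X)$.
\end{claim}

Couple the real and ideal executions by giving $\Z$ the same coins and issuing it the same keys. Its two views are then equal, and are independent of the keys issued to $\Y$. Except with probability $\poly(\lambda)2^{-\lambda}$, no key issued to $\Y$ is issued twice or appears in a deletion request of $\Z$. In that case both executions end with the same set $X$. By Claim~\ref{clm:sim}, both outcomes are indistinguishable from $\alg{Sim}(X)$ together with this view. It remains to prove the claim.

\begin{proof}[Proof of Claim~\ref{clm:sim}]
The thresholds and the phase are distributed as in $\alg{Sim}(X)$. So is the dictionary, which is independent of the other components. Condition on the thresholds and on the phase $i$. The current evaluator was then started, with fresh coins, on a fixed memory, and has processed $i$ fixed operations. The resulting memory represents $X$. It is thus equivalent to $\alg{Build}(C,X)$ after $i$ copies of $\alg{nop}$, and Definition~\ref{def:eval} applies. Earlier evaluators have been erased. In the ideal obfuscation model, the distinguisher guesses one of their handles with only negligible probability.
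\end{proof}
\end{proof}

\section{Scenarios}\label{sec:scen}

We consider three settings, according to what the collector can do with the code of the algorithm. In bounds on the time per request, $B$ and $t$ are taken at capacity $8(n+1)$, where $n$ is the current number of records.

\subsection{Forgetting in the Plain Model}

Fix a rational $\alpha\in(0,1/2]$. We construct an evaluator with lifetime $k=\lambda\lceil B^{2\alpha}\rceil$, using (A3) with $\gamma=\alpha$. It has four parts.

\paragraph{The public computation.} Let $x=(M,p_1,\dots,p_k)$, where $M$ is the initial memory and the $p_j$ are uniform $\ell$-bit pads. A \emph{log} is a sequence $w=(c_1,\dots,c_j)$ of $\ell$-bit strings, with $1\le j\le k$. Let $P(x,w)$ apply the operations $c_1\oplus p_1,\dots,c_j\oplus p_j$ to $M$ and return the last answer. It keeps its writes in a separate search tree, and runs in time $kt\cdot\poly(\lambda)$.

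We encrypt $x$ twice, under independent key pairs $(pk_b,sk_b)$ for $b\in\bset$. Let $E$ be an array holding the two public keys, the two ciphertexts, and zeroed work space. Let $U$ be the deterministic program that, with memory $E$ and with $w$ in its registers, evaluates $P$ on both ciphertexts and halts with the two results in its registers. We arrange that it has $k\cdot\poly(\lambda)$ bits of registers and takes exactly $R=2^\rho\le(kt)^{1+\alpha}\poly(\lambda)$ steps. Each step reads and rewrites one bit, at an address determined by the registers. We have $|E|\le(B+kt)^{1+\alpha}\poly(\lambda)$, so $|E|\le k^h$ for a constant $h$.

\paragraph{The hash tree.} Let $d$ be the least power of two with $d^\beta\ge k\ell+3\lambda$. Note that $d\ge k$. We hash $E$ by a tree of arity $k$ and depth $h$, whose leaves are its $d$-bit pieces. The hash key $hk$ contains, for each level, $k$ uniform pairs $(a_j,b_j)\in\mathcal R^2$. To compute a parent, cut its $j$-th child into $d$-bit pieces $m_{j,1},m_{j,2},\dots$, viewed as ring elements with coefficients in $\bset$. Missing children are zero. The parent is the binary encoding of the list
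\begin{equation}\label{eq:hash}
\Big(\sum_{j=1}^k m_{j,u}\cdot(a_j,b_j)\Big)_{u=1,2,\dots}.
\end{equation}
Thus nodes grow by a factor of $2\lceil\log Q\rceil$ per level. An \emph{opening} of an address consists of the nodes on its path and their siblings. It is \emph{valid} for a root if it satisfies~\eqref{eq:hash} at every level. From an opening one can read the bit and compute the root after the bit is rewritten.

\paragraph{The labels.} For each $j\le k$ we sample a $\lambda$-bit \emph{step label} $y_j$, and \emph{bit labels} $y_{j,e,0}$ and $y_{j,e,1}$ for each $e\le\ell$. A \emph{pass} for $w=(c_1,\dots,c_j)$ consists of preimages under $g$ of $g(y_j)$ and of $g(y_{i,e,c_i[e]})$ for all $i\le j$ and $e\le\ell$.

\paragraph{The circuit.} A \emph{configuration} $z$ consists of the registers of $U$ and a root. Let $L$ be its length, and let $z_0(w)$ be the initial configuration on $w$, which contains the root of $E$. Let $\kappa$ be the least integer with $\kappa^\beta\ge k\ell+L+3\lambda$. The obfuscator and $F$ use security parameter $\kappa$, and $F$ has $\kappa$-bit outputs.

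The circuit $G_b$ contains a key $K$ for $F$, the images of the labels, $hk$, the root of $E$, and $sk_b$. On input $(w,pass,r,z,\sigma,o)$ with $0\le r\le R$, it acts as follows.
\begin{enumerate}
\item Reject unless $pass$ is a pass for $w$.
\item If $r=0$, reject unless $z=z_0(w)$. If $r>0$, reject unless $g(\sigma)=g(F_K(w,r,z))$.
\item If $r<R$, reject unless $o$ is a valid opening for the address and root in $z$. Perform one step of $U$ to get the next configuration $z'$, and output $z'$ and $F_K(w,r+1,z')$.
\item If $r=R$, decrypt result number $b$ in $z$ with $sk_b$, and output the plaintext.
\end{enumerate}
It is padded to the size of the largest circuit in the proof.

\begin{construction}
$\alg{Start}(M)$ samples everything above. It stores $E$, $hk$, the hash tree, the pads, the labels, and an obfuscation of $G_0$. It erases everything else, including $M$, $K$, $sk_0$ and $sk_1$.

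The $j$-th call $\alg{Run}(op)$ proceeds as follows.
\begin{itemize}
\item Append $c_j=op\oplus p_j$ to the stored log $w$.
\item Execute $U$ on $w$, updating the hash tree and calling the obfuscated circuit at each step to get the next tag $\sigma$. A last call, with $r=R$, gives the answer.
\item Undo all writes to $E$ and to the tree, and erase the configurations and tags.
\item Erase $p_j$, $y_j$, and $y_{j,e,1-c_j[e]}$ for every $e$.
\end{itemize}
\end{construction}

\begin{theorem}\label{thm:plain}
Assume (A1), (A2) and (A3). There is a constant $c$ such that, for every rational $\alpha\in(0,1/2]$, the above evaluator is forgetful, and every dynamic algorithm (Definition~\ref{def:dyn}) has a computationally deletion-compliant collector with expected time per request
\[
\big(B^{1-\alpha}+tB^{c\alpha}\big)\cdot\poly(\lambda).
\]
In particular, if $t\le B^{1-\delta}$ and $\alpha\le\delta/(c+1)$, the expected time is $B^{1-\alpha}\poly(\lambda)$.
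\end{theorem}

The proof is in Appendix~\ref{app:plain}. Once the erased labels are gone, the circuit accepts only logs that extend the true one. On these, the two histories being compared give the same answers. We change the ciphertext that the circuit does not decrypt, and then make it decrypt that one instead, one log at a time.

\subsection{Forgetting with Ideal Obfuscation}

Fix $\eps>0$ and use (A4) with $\gamma=\eps$. We may take $B$ to be a power of two. Let $F$ now be an ordinary pseudorandom function with security parameter $\lambda$. Its first argument separates its different uses, and its outputs have whatever length is needed. We transform the machine in three steps.

\paragraph{An append-only tape.} Store the memory at the leaves of a binary tree, with one node in each block of a tape. A register holds the address of the root. To simulate a step of $\Pi$, read the path to the cell it accesses and append an updated copy of that path~\cite{DSST89}. Every operation is padded to the same schedule of $O(t\log B)$ reads and appends.

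A \emph{cycle} consists of $\lceil B/t\rceil$ operations. At its end, traverse the tree and append a fresh copy, with addresses relative to the start of the copy. Then move this copy to the front and erase the rest. The tape always has $O(B\log B)$ blocks, and its length between operations depends only on the position in the cycle.

\paragraph{A public memory.} Store each block $m$ as $(\nu,m\oplus F(0,\nu))$ for a fresh random $\nu\in\bset^\lambda$. Keep a DEPIR encoding of every completed dyadic interval of the encrypted tape. To read a block, split the tape into maximal dyadic intervals and retrieve one block from each, bit by bit, by DEPIR. Ask for the desired block in the interval that contains it, and for the first block in the others.

Encryption, decryption and the DEPIR client run in the registers. Encoding and the DEPIR server run on the memory. Call the resulting randomized program $\Pi^*$. Each of its steps is a circuit of size $\poly(\lambda)$ that accesses one cell. The \emph{trace} of a step consists of the value written, the next address, and the answer if an operation ends. Two properties matter:
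\begin{enumerate}
\item Between operations, the memory is an efficiently computable function of the encrypted tape.
\item From then on, the traces are an efficiently computable function of this tape, the encrypted blocks appended to it, the DEPIR queries, and the answers.
\end{enumerate}

\paragraph{Sealed registers.} Keep a binary Merkle tree over the memory of $\Pi^*$. A configuration $z$ now consists of a $\lambda$-bit identifier $id$, the registers, and the Merkle root. Its \emph{seal} is $(\tau,z\oplus F(2,\tau))$, where $\tau=F(1,z)\in\bset^\lambda$. This is the deterministic authenticated encryption of~\cite{RS06}.

The circuit $H$ takes a seal, an operation and a Merkle opening. It recovers $z$, and rejects if $\tau$ or the opening is invalid. Unless $z$ is at the start of an operation, it replaces the operation by $\alg{nop}$. It derives the coins for this step and the next identifier from $F(3,id,op)$. It then performs the step and outputs its trace and the next seal.

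\begin{construction}
$\alg{Start}(M)$ prepares the memory of $\Pi^*$, its Merkle tree, and the seal of the initial configuration with a random identifier. It obtains a handle for $H$, and erases $M$ and the key of $F$. It then performs $j$ copies of $\alg{nop}$, for a uniform $j<\lceil B/t\rceil$.

$\alg{Run}(op)$ calls $H$ step by step until it gets the answer, applying the writes to the memory and the Merkle tree. It keeps only the latest seal.
\end{construction}

\begin{theorem}\label{thm:ideal}
Assume (A4), and work in the ideal obfuscation model. For every constant $\eps>0$ and every machine, the above is an evaluator with unbounded lifetime and costs
\[
T_0=B^{1+\eps}\poly(\lambda),\qquad T_1=tB^\eps\poly(\lambda).
\]
It is forgetful, even when the two sequences of operations have different polynomial lengths. Consequently, every dynamic algorithm (Definition~\ref{def:dyn}) has a computationally deletion-compliant collector with expected time $tB^\eps\poly(\lambda)$ per request.
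\end{theorem}

The proof is in Appendix~\ref{app:ideal}. Forgetfulness for sequences of different lengths is the computational form of history independence~\cite{NT01}. This part of the theorem uses neither $\alg{Build}$ nor the notion of a record, so it applies even when no canonical form of the memory is known.

\subsection{Using the Algorithm as a Black Box}

Finally, we model collectors that can run and copy the algorithm but have no access to its code. Let $f$ be a random function that maps a set of values and a $\lambda$-bit query to $\lambda$ bits. An oracle maintains \emph{versions}, each with a random $\lambda$-bit name and a history of insertions and deletions. Initially there is one version, with empty history and a public name. There are three kinds of calls.
\begin{itemize}
\item $\alg{Apply}(a,op)$ creates a child of version $a$, with $op$ appended to its history, and returns its name. The version $a$ remains available.
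\item $\alg{Ask}(a,q)$ returns $f(X,q)$, where $X$ is the set that the history of $a$ produces.
\item $\alg{Inspect}(a)$ returns the history of $a$.
\end{itemize}
The last call expresses that nothing is promised about what the algorithm's memory retains. The distinguisher has access to the oracle. The collector may run any polynomial-time procedure. It must answer queries by $f$ on the current set of values, except with negligible probability. Without compliance, one call per request is enough.

\begin{theorem}\label{thm:bb}
In this model, consider any computationally deletion-compliant collector and any polynomial $n=n(\lambda)\ge\lambda$. There is a distribution on sequences of $O(n)$ requests on which the collector makes $\Omega(n^2/\log n)$ calls with probability $1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:bb}. The collector has to answer from a version that contains all surviving values and has never seen a deleted one. After $O(\log n)$ random deletions, none of its older versions is a useful starting point for such a version.

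\appendix
\section{Proofs for Section~\ref{sec:scen}}

\subsection{Forgetting in the Plain Model}\label{app:plain}

We prove Theorem~\ref{thm:plain}. The answers are correct because the obfuscator and the encryption scheme are perfectly correct.

\paragraph{Running time.} We have $d\le k^{1/\beta}\poly(\lambda)$. A node of the hash tree has at most $d(2\lceil\log Q\rceil)^h=d\cdot\poly(\lambda)$ bits. The circuits in the proof below contain, beyond what $G_0$ does, a second decryption key, one log, at most $\rho+2$ configurations with their step numbers, a punctured key and one image of $g$. So there is a constant $c_0$ such that obfuscating or evaluating any of them, and reading or updating a path of the tree, takes time $k^{c_0}\poly(\lambda)$. This constant depends on the primitives from (A1) and (A2). It does not depend on $\alpha$ or $h$, which affect only the factor $\poly(\lambda)$.

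Multiplication in $\mathcal R$ takes time $d\cdot\poly(\log d)$ by the fast Fourier transform. Hence the whole tree is computed in time $(|E|+kd)\poly(\lambda)$. Using $t\le B$, we may take
\[
T_1=tB^\alpha k^{c_0+2}\poly(\lambda),\qquad T_0=\big(B^{1+\alpha}+T_1\big)\poly(\lambda).
\]
Since $k\ge B^{2\alpha}$ and $B/C\le t$, the bound in Theorem~\ref{thm:wrap} is at most $(B^{1-\alpha}+tB^\alpha+kT_1)\poly(\lambda)$. This is the stated bound, with $c=2c_0+7$.

\paragraph{Forgetfulness.} The main step is the following claim, which we prove afterwards.

\begin{claim}\label{clm:switch}
Fix $E$, both decryption keys, and the strings used as images of labels. Suppose that, for every log that has a pass, the two results computed by $U$ decrypt to the same value. Then $(hk,\alg{iO}(G_0))\approx(hk,\alg{iO}(G_1))$, over the choice of $hk$, $K$ and the obfuscator's coins.
\end{claim}

Fix $(M,op_1,\dots,op_i)$ and $(M',op'_1,\dots,op'_i)$ as in Definition~\ref{def:eval}. In both experiments, $c_1,\dots,c_i$ and $p_{i+1},\dots,p_k$ are uniform and independent. Condition on them. The plaintext is now a fixed string $x$ in the first experiment, with $p_j=c_j\oplus op_j$ for $j\le i$. It is a fixed string $x'$ in the second, with $p_j=c_j\oplus op'_j$. Call a log \emph{live} if it properly extends $(c_1,\dots,c_i)$. As the two memories after $i$ operations are equivalent,
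\begin{equation}\label{eq:agree}
P(x,w)=P(x',w)\qquad\text{for every live log }w.
\end{equation}

Since $\alg{Run}$ undoes its writes, the state after $i$ operations can be sampled without executing them. It depends on the erased labels only through their images, and on the plaintext only through the two ciphertexts.

In both experiments, replace the images of the erased labels by uniform $2\lambda$-bit strings. This is indistinguishable by the security of $g$. Except with negligible probability, none of these strings has a preimage. Then only live logs have passes: a log of length at most $i$ lacks its step label, and a longer log with a different prefix lacks a bit label.

Write $[x_0,x_1,b]$ for the modified state in which the ciphertexts encrypt $x_0$ and $x_1$ and the circuit is $G_b$. Then
\[
[x,x,0]\approx[x,x',0]\approx[x,x',1]\approx[x',x',1]\approx[x',x',0].
\]
The first and third steps hold by semantic security, as the key for the changing ciphertext is not used. The second follows from~\eqref{eq:agree}, perfect correctness and Claim~\ref{clm:switch}. The fourth follows from the same claim, as both plaintexts are equal. In both cases the rest of the state can be computed from $hk$ and the fixed values. The two ends of the chain are the two modified experiments, so the evaluator is forgetful. Theorem~\ref{thm:wrap} now gives Theorem~\ref{thm:plain}.

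To prove Claim~\ref{clm:switch}, we need the following property of the hash tree.

\begin{claim}\label{clm:bind}
For every address there is a distribution of \emph{binding} hash keys that polynomial-size circuits distinguish from uniform with advantage at most $h2^{-d^\beta}$. Under a binding key, the following holds for every array. Any opening of that address that is valid for the root of the array gives the true bit, and gives the true new root when the bit is rewritten.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:switch}]
There are fewer than $2^{k\ell+1}$ logs. Order them lexicographically. Fix a log $w^*$, and let $z_0,\dots,z_R$ be the configurations in the honest execution of $U$ on it. These can be computed efficiently from $hk$. The addresses that this execution accesses do not depend on $hk$.

For $b\in\bset$ and $S\subseteq\{1,\dots,R\}$, define $G[w^*,b,S]$ by two changes to $G_0$:
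\begin{itemize}
\item It decrypts result $1$ if $w<w^*$, result $b$ if $w=w^*$, and result $0$ if $w>w^*$.
\item It rejects if $w=w^*$, $r\in S$ and $z\ne z_r$.
\end{itemize}
Each circuit stands for the hybrid consisting of a uniform $hk$ and an obfuscation of the circuit.

\emph{One move.} Suppose $r\notin S$ and $r-1\in S\cup\{0\}$. We show how to pass between $S$ and $S\cup\{r\}$. First make $hk$ binding for the address used in the step from $z_{r-1}$ to $z_r$, and condition on $hk$. An accepted input with log $w^*$ and step number $r-1$ has $z=z_{r-1}$. By Claim~\ref{clm:bind}, it leads to $z_r$. So for $z\ne z_r$, the circuit uses $F_K(w^*,r,z)$ only in the comparison in its Step 2.

We add these $z$ to the rejected set in lexicographic order, storing only $z_r$ and a threshold. For each $z$ we make four changes.
\begin{enumerate}
\item Puncture $K$ at $(w^*,r,z)$, and store $g(F_K(w^*,r,z))$ for use in the comparison. The functionality is unchanged.
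\item Replace $F_K(w^*,r,z)$ by a uniform string, using the security of $F$.
\item Replace its image by a uniform $2\kappa$-bit string, using the security of $g$. Except with probability $2^{-\kappa}$, the comparison now always fails at $(w^*,r,z)$.
\item Restore the full key and move the threshold past $z$. Outside that exceptional event, the functionality is unchanged.
\end{enumerate}
At the end, pass to the equivalent circuit $G[w^*,b,S\cup\{r\}]$ and make $hk$ uniform again. The move, in either direction, changes the distinguisher's acceptance probability by at most
\[
\eta=2h\,2^{-d^\beta}+O\big(2^{L-\kappa^\beta}\big)=O\big(2^{-k\ell-3\lambda}\big).
\]

\emph{One log.} Suppose $a\in S\cup\{0\}$ and $S$ has no element strictly between $a$ and $a+2^j$. Then we can toggle the membership of $a+2^j$ with $3^j$ moves. For $j=0$ this is one move. For $j>0$, recursively toggle the midpoint from $a$, the endpoint from the midpoint, and the midpoint again. By induction, $S$ has at most $j+1$ elements in $(a,a+2^j]$ throughout. So $3^\rho$ moves lead from $\emptyset$ to $\{R\}$, with $|S|\le\rho+1$.

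The circuits $G[w^*,0,\{R\}]$ and $G[w^*,1,\{R\}]$ are equivalent. If $w^*$ has no pass, both reject it. Otherwise both decrypt only in the configuration $z_R$, where the two results agree by hypothesis. We switch from one to the other and undo the moves, reaching $G[w^*,1,\emptyset]$.

\emph{All logs.} This last circuit is equivalent to $G[w',0,\emptyset]$, where $w'$ is the next log. The first circuit of the whole sequence is equivalent to $G_0$, and the last to $G_1$. All reductions have size bounded by one polynomial. As they are non-uniform, the security bounds apply to the worst of them for each $\lambda$. Since $\rho\le\lambda$, the total advantage is $O(2^{k\ell}3^\rho\eta)=O(2^{-\lambda})$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:bind}]
At each level, let $j^*$ be the index of the child on the path to the address. With a fresh secret $s$, set $b_j=a_js+e_j$ for $j\ne j^*$, and $b_{j^*}=a_{j^*}s+e_{j^*}+\lfloor Q/2\rfloor$. As $k\le d$, one use of (A2) per level gives the bound on the advantage.

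If $(A,A')$ is entry $u$ of a parent, then
\[
A'-As=\lfloor Q/2\rfloor\, m_{j^*,u}+\sum_{j}m_{j,u}e_j .
\]
For any binary children, the last sum has coefficients at most $kd\cdot Q/(8d^2)\le Q/8$ in absolute value. So a parent determines its child number $j^*$. Going down from the root, every node on the path of a valid opening is the true one, including the leaf.

The siblings in the opening need not be the true ones. However, by linearity of~\eqref{eq:hash}, changing child $j^*$ from $m$ to $m'$ adds $(m'_u-m_u)\cdot(a_{j^*},b_{j^*})$ to entry $u$ of the parent, whatever the siblings are. Going up from the leaf, every updated node is therefore the true one.
\end{proof}

\subsection{Forgetting with Ideal Obfuscation}\label{app:ideal}

We prove Theorem~\ref{thm:ideal}. Honest seals and openings are always accepted and DEPIR is perfectly correct, so the answers are correct.

A cycle involves $O(B\log B)$ reads and appends. Each read costs $\poly(\lambda)$. Encoding all dyadic intervals of one length costs $B^{1+\eps}\poly(\lambda)$, and there are $O(\log B)$ lengths. Sealing and the Merkle tree add a factor $\poly(\lambda)$. The schedule of reads and appends is fixed, so the worst-case costs of the $\lceil B/t\rceil$ positions in a cycle sum to $B^{1+\eps}\poly(\lambda)$. Each operation falls on a uniform position. This gives the costs $T_0$ and $T_1$.

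For forgetfulness, fix a history that leads to the memory $M_{\rm fin}$. Consider the following \emph{trace experiment}. The program $\Pi^*$ processes the initial $\alg{nop}$'s and the history, using true random coins and a truly random function in place of $F(0,\cdot)$. An observer receives its memory. The observer then grows a tree of continuations from this point. It may repeatedly choose a node it has reached, supply an operation if one is due there, and receive the trace of the next step. Different edges use independent coins.

\begin{claim}\label{clm:seal}
The state of the evaluator and oracle access to $H$ can be efficiently simulated, up to computational indistinguishability, by an observer in the trace experiment who does not know the history.
\end{claim}

\begin{claim}\label{clm:trace}
The observer's view in the trace experiment can be efficiently simulated, up to computational indistinguishability, given only an oracle for the answers of $\Pi$ on sequences of operations starting from $M_{\rm fin}$.
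\end{claim}

Equivalent memories define the same oracle, and neither simulation uses the length of the history. So the two claims give forgetfulness. For the collector, apply Theorem~\ref{thm:wrap} with $k=\lceil B/t\rceil$. Since $B/C\le t$, each term of its bound is at most $tB^\eps\poly(\lambda)$.

\begin{proof}[Proof of Claim~\ref{clm:seal}]
The key of $F$ appears only behind the handle, so we may replace $F$ by a random function. The whole experiment has polynomially many steps. We exclude three events.
\begin{itemize}
\item Two identifiers drawn at different points coincide, or two distinct configurations get the same $\tau$. This has negligible probability. Up to this event, different edges use independent coins, and the seals of distinct configurations are independent uniform strings.
\item The distinguisher submits a valid seal that it was not given. The seals erased during the history are uniform and independent of its view, so it finds one with negligible probability. Any other new string is valid only if its $\tau$ equals a fresh random value of $F(1,\cdot)$.
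\item It submits a valid opening that differs from the true opening of the memory at that node. This yields a hash collision.
\end{itemize}
The observer can now simulate as follows. It chooses the handle and the hash key, and assigns a uniform seal to each node it reaches. It tracks the memory and Merkle tree of each node from the traces. It rejects unknown seals and openings other than the true ones, and answers every other call by taking the corresponding step in the trace experiment.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:trace}]
By perfect correctness of DEPIR, each read returns the block that was written at that address on the current branch. We may therefore let the experiment keep a plaintext tape for each branch and read from it. It still generates the DEPIR queries, but never decodes a reply or decrypts a block.

Except with negligible probability, the nonces are distinct, and then all encrypted blocks are independent uniform strings. Next, replace the DEPIR queries, one at a time, by queries for the first position. Each uses fresh coins that are used nowhere else, so this is indistinguishable by (A4).

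By the two properties of $\Pi^*$, the view is now computed from uniform strings, dummy queries, the answers, and the position in the cycle. This position is uniform, whatever the history.
\end{proof}

\subsection{Using the Algorithm as a Black Box}\label{app:bb}

We prove Theorem~\ref{thm:bb}. Let $m=\lceil10\log_2n\rceil$. The sequence first submits $n$ uniform $\lambda$-bit values, which are distinct except with negligible probability. It continues with $\lfloor n/(2m)\rfloor$ rounds. Each round deletes $m$ uniformly chosen surviving values and then makes a fresh uniform query. At least $n/2$ values always survive.

\begin{claim}\label{clm:clean}
Except with negligible probability, at the end of every round there is a version whose set is the current set and whose history mentions no value deleted so far.
\end{claim}

Consider a round that begins with at most $n^3$ versions. Call one of them \emph{large} if its history mentions at least $n/4$ of the values surviving at that time. A large version avoids all $m$ deleted values with probability at most $(3/4)^m\le n^{-4}$. So, except with probability $1/n$, every large version mentions a deleted value by the end of the round.

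Take the version given by Claim~\ref{clm:clean}, and its last ancestor (possibly itself) that existed when the round began. This ancestor mentions no deleted value, so it is not large. The version itself mentions at least $n/2$ surviving values. Hence at least $n/4$ calls to $\alg{Apply}$ were made during the round.

Now take a union bound over the rounds. With probability $1-o(1)$, either the collector creates at least $n^3$ versions, or it makes at least $n/4$ calls in every round. In both cases it makes $\Omega(n^2/\log n)$ calls.

\begin{proof}[Proof of Claim~\ref{clm:clean}]
The query $q$ of a round is fresh, so except with negligible probability no earlier call used it. Since $f$ is random, the collector can then answer correctly with more than negligible probability only by calling $\alg{Ask}(a,q)$ on a version $a$ whose set is the current set. It remains to show that, while answering, it does not call $\alg{Ask}$ on a version that mentions a deleted value.

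Let $\Z$ sample the whole sequence and a uniform round $r$. It assigns to $\Y$ the values deleted in rounds $1,\dots,r$, and tells $\Y$ when to submit and delete each of them. It makes the other requests itself, and stops just before the query of round $r$. The distinguisher reads the values of $\Y$ from the view of $\Z$. It runs the collector from the given state on a fresh uniform query, and inspects every version on which $\alg{Ask}$ is called. It accepts if one of them mentions a value of $\Y$.

In the ideal execution, the collector never receives these uniform values, so the distinguisher accepts with negligible probability. By compliance, the same is true in the real execution. There, it accepts exactly when the event in question occurs in round $r$. There are polynomially many rounds, so the claim follows.
\end{proof}

\end{document}
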